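\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent Proof. \quad}
\newcommand{\epf}{\hfill $\square$\medskip}
\newcommand{\bE}{\mathbf E}

\begin{document}
\title{Fluctuation universality for directed solid-on-solid models in a centred random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The directed solid-on-solid model consists of independent heights on an $N\times N$ grid, conditioned to increase along rows and columns. Fleming and Forrester showed that for identically distributed heights the boundary row has Airy process fluctuations. We give each site its own density. The log-densities are assumed to differ from a common one by centred random functions with sub-Gaussian increments, of strength at most $N^{1/6-\epsilon}$. For almost every such environment we prove that the rows next to the boundary, away from the corners, converge in finite dimensional distributions to the Airy line ensemble. This covers exponential heights with i.i.d.\ rates from a compact subset of $(0,\infty)$, and almost every placement on the grid of an arbitrary list of densities on $[0,1]$ with uniformly Lipschitz logarithms. With the same centring and scale, the limit fails for a Gaussian environment of strength $N^{1/3}$ or more.
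\end{abstract}

\section{Introduction}
The Airy process \cite{PS02}, and the Airy line ensemble \cite{CH14} of which it is the top curve, are expected to govern the edges of a wide class of random surfaces, irrespective of the microscopic weights. Fleming and Forrester \cite{FF11} proved a statement of this kind for the directed solid-on-solid model. Here $N^2$ independent heights with a common density $h$ are placed on a square grid and conditioned to increase along rows and columns. Their theorem is that the heights along a boundary row converge to the Airy process, provided $h$ is continuous and is positive at the limiting height. The passage to general $h$ relies on one change of variables making all the heights uniform at once. It is unavailable as soon as two sites have different densities.

The uniform model is a continuous random Young tableau. Marchal \cite{Ma15} used it to obtain Tracy--Widom fluctuations about the limit shape \cite{PR07} of square standard tableaux, and its determinantal structure has been extended to general shapes \cite{GR19,BBFM23}. Edge universality has since been proved by Aggarwal and Huang \cite{AH25} for uniform lozenge tilings of polygons, and by Huang, Xu and Xu \cite{HXX26} for families of Markov chains which include corners processes with an analytic weight. In these models all the particles on a line carry the same weight function. Quenched disorder has been analysed when it is constant along lines \cite{GTW00,MT25,Zo25}, or has a special integrable law \cite{DV25}. For uniformly convex surfaces in a random field the size of the fluctuations is known \cite{DHP21}. We are not aware of an Airy limit for an interlacing array in which every site has its own general weight.

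In this paper we remove from the theorem of \cite{FF11} the hypothesis that the heights are identically distributed. The height at site $u$ has a density proportional to $h\,e^{V_u\circ H}$, where $H$ is the distribution function of $h$. The functions $V_u$ are random, with centred sub-Gaussian increments of strength $\beta$ in the sense of (\ref{H}) below. They need not be independent, identically distributed or differentiable. Our main result, Theorem \ref{main}, is that for $\beta\le N^{1/6-\epsilon}$ and almost every environment, the rows next to the boundary converge in finite dimensional distributions to the Airy line ensemble, at any point away from the corners. The centring and scale are those of the model with common density $h$. The case $V=0$ is the theorem of \cite{FF11}, which we use to identify the limit. Already for bounded $\beta$, all $N^2$ densities may differ from one another by factors of order one, and we know of no determinantal description.

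The model is defined in Section 2. In Section 3 we prove Gaussian tail bounds for the uniform model. In Section 4 we combine them with results from convex geometry to bound the density of the disordered model with respect to the uniform one. For bounded $\beta$ the Hamiltonian is a sum of $N^2$ terms of order one, yet the $L^2$ norm of this density is at most $\exp((\log N)^C)$. In Section 5 we remove the disorder on a decreasing sequence of scales, and so prove the theorem. We also show there that the statement is false for strength $N^{1/3}$. The range between the exponents $1/6$ and $1/3$ is left open, as are environments whose mean varies from site to site.

\section{Definition of the model}
Let $\Lambda=\{1,\dots,N\}^2$, and let $h$ be a probability density on $\mathbb R$ with distribution function $H$. Given functions $V=(V_u)_{u\in\Lambda}$ on $[0,1]$, take independent heights $z_u$ with densities proportional to $h(z)e^{V_u(H(z))}$, and condition them to increase in both coordinates of $u$. The variables $x_u=H(z_u)$ then have the law
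\begin{equation}\label{PV}
P_V(dx)\propto \exp\Big(\sum_{u\in\Lambda}V_u(x_u)\Big)\,\mathbf 1_{\mathcal O}(x)\,dx,
\end{equation}
where $\mathcal O\subset[0,1]^\Lambda$ is the convex set of increasing arrays. The uniform model is $P_0$. We write $E_V$ for expectation under $P_V$, and $\bE$ for expectation over $V$.

Increments of $V_u$ will be measured in the coordinate
$$
\phi(x)=\log\frac{x+\delta_N}{1-x+\delta_N},\qquad \delta_N=e^{-(\log N)^2}.
$$
Since $\phi'\ge1$, this is less restrictive than measuring them in $x$. It is what will allow us to treat unbounded heights. An \emph{environment of strength $\beta$} is a jointly measurable random family $V$ of bounded functions such that, for all $x,x'\in[0,1]^\Lambda$ and $s\in\mathbb R$,
\begin{equation}\label{H}
\bE\exp\Big(s\sum_{u}\big(V_u(x_u)-V_u(x'_u)\big)\Big)\le
\exp\Big(s^2\beta^2\sum_{u:\,x_u\ne x'_u}\big(|\phi(x_u)-\phi(x'_u)|^2+N^{-2}\big)\Big).
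\end{equation}
In particular the increments have mean zero, so $h$ plays the role of the geometric mean of the random densities. By Hoeffding's lemma, (\ref{H}) holds when the $V_u$ are independent, have centred increments, and satisfy
\begin{equation}\label{H1}
|V_u(x)-V_u(x')|\le\beta\big(|\phi(x)-\phi(x')|+N^{-1}\big).
\end{equation}
Replacing some of the $V_u$ by zero preserves (\ref{H}).

Diagonal $a$ is the set of sites $(i,j)$ with $j-i=a$. For $0\le a<N$ we write $x^a_k=x_{k,k+a}$, $1\le k\le N-a$, so that $k$ is the row. We study the rows $k=1,2,\dots$. The back row of \cite{FF11} and the other two sides are equivalent to this one, because transposition and the reflection $x_{i,j}\mapsto1-x_{N+1-i,N+1-j}$ preserve (\ref{H}).

Throughout $N$ is large and $L=\log N$. The constants $c,C>0$ may change from line to line. An event has \emph{overwhelming probability} if its complement has probability ${\rm O}(N^{-q})$ for every $q$, uniformly in the parameters concerned. For events involving the heights this refers to the joint law $\bE P_V$.

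We will need the following standard monotonicity.

\begin{lemma}\label{mono}
Let $B\subset\Lambda$. Let $f$ be the probability density on $\mathbb R^B$ proportional to $\prod_{u\in B}e^{U_u(x_u)}\mathbf 1\{l_u\le x_u\le r_u\}$, restricted to arrays which increase along the edges of $B$. Define $\tilde f$ likewise from $\tilde U,\tilde l,\tilde r$. If $l\le\tilde l$, $r\le\tilde r$ and each $\tilde U_u-U_u$ is non-decreasing, then $\tilde f$ stochastically dominates $f$.
\end{lemma}

\pf Increasing arrays are closed under coordinatewise minimum and maximum. Checking one site at a time then gives $f(x\wedge x')\tilde f(x\vee x')\ge f(x)\tilde f(x')$. This is the Holley--Preston criterion for stochastic domination \cite{Pr74}. \epf

\section{Uniformly distributed height variables}
Under $P_0$ the $n=N-a$ heights on diagonal $a\ge0$ form a Jacobi ensemble (see \cite{FFN12} or \cite[Th.~3]{Ma15}), with density proportional to
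\begin{equation}\label{Jac}
\prod_{k<l}(x_l-x_k)^2\prod_{k=1}^n\big(x_k(1-x_k)\big)^a,\qquad 0<x_1<\dots<x_n<1.
\end{equation}
Put $g(b)=\frac12(1-\sqrt{1-b^2})$. For $a\ge1$, with $g=g(a/N)$, define
\begin{equation}\label{Na}
\mathcal N_a(t)=\frac1\pi\int_0^t\frac{\sqrt{(N^2x(1-x)-a^2/4)_+}}{x(1-x)}\,dx
=\frac N\pi\int_0^t\frac{\sqrt{((x-g)(1-g-x))_+}}{x(1-x)}\,dx.
\end{equation}
The total mass is $\mathcal N_a(1)=N-a$. For real $k\in[0,n]$ let $\gamma^a_k\in[g,1-g]$ solve $\mathcal N_a(\gamma_k^a)=k$. Just above $g$, the function $\mathcal N_a(t)/N$ is $(t-g)^{3/2}$ times a positive analytic function of $(t,a/N)$. By the inverse function theorem, for small $k/N$,
\begin{equation}\label{G}
\gamma^a_k=G\big((k/N)^{2/3},a/N\big),\qquad G(0,b)=g(b),
\end{equation}
where $G$ is independent of $N$ and analytic near $\{0\}\times(0,1)$.

\subsection{The scaled limit}
Fix $b\in(0,1)$, which is $1-S$ in the notation of \cite{FF11}, and set
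$$
\sigma^3=\frac{b^4}{16\sqrt{1-b^2}},\qquad\tau=\frac{b^2\sqrt{1-b^2}}{2\sigma}.
$$
The scaled rows are
\begin{equation}\label{scale}
\mathcal X^N_k(t)=\frac{N^{2/3}}{\sigma}\big(g(a/N)-x^a_k\big),\qquad a=\lfloor bN\rfloor+\lfloor\tau tN^{2/3}\rfloor .
\end{equation}
Let $\mathcal A_1>\mathcal A_2>\cdots$ be the stationary Airy line ensemble, that is, the ensemble of continuous curves whose correlations are given by the extended Airy kernel.

\begin{proposition}\label{known}
Under $P_0$ the following hold.

{\rm (a)} If $a/N\to b$ and $k$ is fixed, then $\sigma^{-1}N^{2/3}(g(a/N)-x_k^a)$ converges in law to $\mathcal A_k(0)$.

{\rm (b)} $\mathcal X^N$ converges to $\mathcal A$ in finite dimensional distributions, jointly in $k$ and $t$.
\end{proposition}

Both parts are known. Part (a) is the soft edge limit of (\ref{Jac}) \cite{Co05,Jo08}. Part (b) follows from \cite[Prop.~4.2]{FF11}, which gives convergence of the integrals of the correlation functions over half lines. These integrals are the joint factorial moments of the numbers of heights beyond given levels.

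\subsection{Location of the heights}
We need tail bounds which are Gaussian far beyond the scale of the typical fluctuations. We obtain them by comparing the heights with the zeros of the Jacobi polynomial. Such comparisons, and concentration bounds based on the Jacobi matrix, are familiar for orthogonal polynomial ensembles \cite{BD14,Ha17}. The test function below is a variant of Newman's rational function \cite{Ne64}.

\begin{proposition}\label{count}
For $1\le a<N$, $t\in[0,1]$ and $p\ge1$,
$$
P_0\Big(\big|\#\{k:x^a_k\le t\}-\mathcal N_a(t)\big|>L^C\sqrt p\Big)\le e^{-p}.
$$
\end{proposition}

\pf Let $p_l$ be the orthonormal polynomials for the weight $(x(1-x))^a$, and put $\psi_l=(x(1-x))^{a/2}p_l$. In the variable $v=\log(x/(1-x))$ the Jacobi differential equation reads
\begin{equation}\label{ode}
\psi_l''+Q_l\psi_l=0,\qquad Q_l=(l+a)(l+a+1)\,x(1-x)-a^2/4 .
\end{equation}
We first show that the zeros $\zeta_1,\dots,\zeta_n$ of $p_n$ satisfy
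\begin{equation}\label{zeros}
\#\{k:\zeta_k\le t\}=\mathcal N_a(t)+{\rm O}(L).
\end{equation}
The function $Q=Q_n$ is unimodal, and is positive on a $v$-interval of length ${\rm O}(L)$. By Sturm comparison the region $\{Q<1\}$ contains ${\rm O}(L)$ zeros, and it contributes ${\rm O}(L)$ to $\int\sqrt{Q_+}\,dv$. On $\{Q\ge1\}$ the Pr\"ufer angle, defined by $\tan\varphi=\sqrt Q\,\psi_n/\psi_n'$, satisfies $\varphi'=\sqrt Q+(Q'/4Q)\sin2\varphi$, and $\log Q$ has total variation ${\rm O}(L)$. So the number of zeros below a given point is $\pi^{-1}\int\sqrt{Q_+}\,dv+{\rm O}(L)$, the integral being taken up to that point. Replacing $N(N+1)$ by $N^2$ in $Q$ lowers the integrand, and lowers the total mass by $\sqrt{N(N+1)}-N<1$. This proves (\ref{zeros}).

Next let $r=r_1/r_2$, where $r_1,r_2$ are polynomials of degree at most $d$ which are positive on $\mathbb R$. Let $\mathsf R$ and $\mathsf J$ be the compressions of multiplication by $r$ and by $x$ to the polynomials of degree less than $n$, in the weighted $L^2$ space. Andr\'eief's identity gives $E_0\prod_kr(x^a_k)=\det\mathsf R$, and the eigenvalues of $\mathsf J$ are the $\zeta_k$. If $\deg f<n-d$, then $\mathsf R$ and $r(\mathsf J)$ both map $r_2f$ to $r_1f$. Their difference therefore has rank at most $d$, so their eigenvalue counting functions differ by at most $d$. Both spectra lie between the minimum and the maximum of $r$ on $[0,1]$. Hence
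\begin{equation}\label{rank}
E_0\prod_k r(x_k^a)\le\Big(\frac{\max r}{\min r}\Big)^d\prod_kr(\zeta_k).
\end{equation}

With $q=\lceil L\rceil$ define
$$
R(s)=\prod_{i=0}^{6q}\Big(\frac{2^{-i}-s}{2^{-i}+s}\Big)^{2q},\qquad
\rho=\frac R{1+R},\qquad f_t(x)=\log_2\big(1+\rho(x-t)\big).
$$
The function $\rho$ is rational of degree $d_0={\rm O}(L^2)$, maps $\mathbb R$ to $[0,1]$, and satisfies $\rho(-s)=1-\rho(s)$. For $N^{-4}\le s\le2$ every quotient in $R$ has modulus at most 1 and one has modulus at most $1/3$, so $\rho(s)\le N^{-2}$. Thus $0\le f_t\le1$, and $f_t(x)=\mathbf 1\{x\le t\}+{\rm O}(N^{-2})$ when $N^{-4}\le|x-t|\le2$.

Put $\Sigma_t=\sum_k(f_t(x^a_k)-f_t(\zeta_k))$. Taking $r=2^{jf_t}$ in (\ref{rank}) gives $E_02^{j\Sigma_t}\le2^{d_0j^2}$ for every integer $j$. With $j=\lceil2\sqrt p\rceil$ it follows that $P_0(|\Sigma_t|>2d_0j)\le2^{1-d_0j^2}\le e^{-p}/2$. Apply this at $t\pm N^{-4}$ and use (\ref{zeros}), noting that $\mathcal N_a$ changes by ${\rm O}(1)$ over a distance $2N^{-4}$. \epf

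\begin{proposition}\label{loc}
Let $a/N$ lie in a fixed compact subset of $(0,1)$, let $k\le N^{1-c}$, and let $1\le m\le N^{1/2}$. With $P_0$-probability at least $1-2Ne^{-m^2}$,
\begin{equation}\label{rig}
N^{2/3}|x^a_k-\gamma^a_k|\le L^C\times\left\{\begin{array}{ll}m^{4/3},&k<m^2,\\ mk^{-1/3},&k\ge m^2.\end{array}\right.
\end{equation}
\end{proposition}

\pf We first bound the smallest height. Let $g=g(a/N)$ and $0<s<g$. For $l<n$ and $x\le g-s/2$ we have $Q_l\le-cN^2s$ in (\ref{ode}). As $\psi_l\to0$ for $v\to-\infty$, the maximum principle gives $|\psi_l(v-2s)|\le e^{-cNs^{3/2}}|\psi_l(v)|$ in this region. The points $g-s$ and $g-s/2$ are at least $2s$ apart in the variable $v$, and $dx/dv$ is increasing for $x<1/2$. Therefore
\begin{equation}\label{outer}
P_0(x_1^a\le g-s)\le\sum_{l<n}\int_0^{g-s}\psi_l^2\,dx\le Ne^{-cNs^{3/2}}.
\end{equation}
For $s\ge g$ the probability is zero.

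Now use Proposition \ref{count} with $p=m^2$, and put $m'=2L^Cm$. Outside an event of probability $2e^{-m^2}$ we have $x^a_k\le\gamma^a_{k+m'}$, and also $x^a_k\ge\gamma^a_{k-m'}$ if $k\ge2m'$. By (\ref{G}) these bounds are within $CN^{-2/3}m'k^{-1/3}$ of $\gamma_k^a$. If $k<2m'$, then (\ref{outer}) with $s=Cm^{4/3}N^{-2/3}$ gives the lower bound $x_k^a\ge\gamma_k^a-L^Cm^{4/3}N^{-2/3}$. This proves (\ref{rig}), because $m^2\le k<2m'$ forces both $m$ and $k$ to be at most a power of $L$. \epf

\subsection{Concentration in the Euclidean norm}
We write $|\cdot|$ for the Euclidean norm, and $\|X\|_p=(E|X|^p)^{1/p}$ for a random vector $X$.

\begin{proposition}\label{norm}
Let $|a|<N$ and let $y^a$ be the vector of the values $\phi(x_u)$ on diagonal $a$. Under $P_0$, for all $p\ge1$,
$$
\|y^a-E_0y^a\|_p\le L^C\sqrt{p/(1+|a|)}.
$$
\end{proposition}

\pf By symmetry we may take $a\ge0$. Suppose first that $a\ge1$, and let $f$ be the density (\ref{Jac}). The Vandermonde factor is log-concave. Moreover
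$$
\log\frac{s+s'}{2\sqrt{ss'}}=\log\cosh\Big(\frac12\log\frac s{s'}\Big)\ge\frac c{L^2}\Big(\log\frac{s+\delta_N}{s'+\delta_N}\Big)^2,\qquad s,s'\in(0,1),
$$
since the last logarithm is at most $\min(|\log(s/s')|,2L^2)$ in modulus. Applying this to $x_k$ and to $1-x_k$ shows that
$$
f\Big(\frac{x+x'}2\Big)\ge\sqrt{f(x)f(x')}\,\exp\big(caL^{-2}|\phi(x)-\phi(x')|^2\big).
$$
As in \cite{Mau91}, the Pr\'ekopa--Leindler inequality now gives $P_0(A)P_0(A')\le e^{-cas^2/L^2}$ for any two sets whose images under $\phi$ are at distance $s$. Consequently
\begin{equation}\label{lip}
\|F(y^a)-E_0F(y^a)\|_p\le CL\sqrt{p/a}\qquad\mbox{for every 1-Lipschitz }F.
\end{equation}
Taking $F(y)=|y-E_0y^a|$, we see that it remains to prove $\sum_k{\rm Var}\,y^a_k\le L^C/a$.

Let $\omega(k)=\log(\gamma_k^a/(1-\gamma_k^a))$ for real $k\in[0,n]$. From (\ref{Na}),
\begin{equation}\label{energy}
\int_0^n\omega'(k)^2\,dk=\frac\pi N\int_g^{1-g}\frac{dx}{x(1-x)\sqrt{(x-g)(1-g-x)}}=\frac{4\pi^2}a .
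\end{equation}
Since $\phi'\le1/(x(1-x))$, Proposition \ref{count} with $p=L^2$ provides $m=L^C$ such that, for $m<k<n-m$,
$$
E_0\big(y^a_k-\phi(\gamma^a_k)\big)^2\le\big(\omega(k+m)-\omega(k-m)\big)^2+N^{-3}\le2m\int_{k-m}^{k+m}\omega'^2+N^{-3}.
$$
By (\ref{energy}) these terms sum to at most $L^C/a$. Each of the ${\rm O}(m)$ other coordinates has variance at most $CL^2/a$, by (\ref{lip}). This settles $a\ge1$.

For $a=0$, put $c_k=\phi(\gamma^1_k)$. As $|\phi|\le2L^2$, the above shows that $\|y^1-(c_k)\|_p\le L^C\sqrt p$, and (\ref{energy}) gives $\sum_k(c_k-c_{k-1})^2\le4\pi^2$. For $1<k<N$ the interlacing $x^1_{k-1}\le x^0_k\le x^1_k$ implies
$$
|y^0_k-c_k|\le|y^1_k-c_k|+|y^1_{k-1}-c_{k-1}|+(c_k-c_{k-1}).
$$
The two end coordinates are ${\rm O}(L^2)$, and the claim follows. \epf

\section{The change of measure}
Our aim is to bound the density of $P_V$ with respect to $P_0$. Averaging directly over $V$ produces $E_0\exp(C\beta^2|y-E_0y|^2)$, where $y=\phi(x)$, and Proposition \ref{norm} controls this only for small $\beta$. We therefore split $y$ into a part lying in a set on which the environment can be bounded uniformly, and a small remainder to which we apply the averaging.

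\subsection{Approximation of a log-concave vector}
The Gaussian width of $S\subset\mathbb R^n$ is $\ell(S)=E\sup_{v\in S}\langle\xi,v\rangle$, with $\xi$ a standard Gaussian vector. It is additive over products of sets, does not increase under linear contractions, and satisfies ${\rm diam}\,S\le C\ell(S)$. We use three known results, each with an absolute constant $C$.

\begin{itemize}
\item[(P)] (Paouris \cite{Pa06}; see \cite{A14} for this form.) If $X$ is centred and log-concave, and its covariance matrix has largest eigenvalue $s^2$, then $\|X\|_p\le C(E|X|+ps)$ for $p\ge1$.
\item[(M)] (E.~Milman \cite[Th.~1.2]{Mi15}.) Let $Y\in\mathbb R^d$ be centred and log-concave with identity covariance. Let $Z_q$ be the convex body with support function $v\mapsto\|\langle v,Y\rangle\|_q$. Then $\ell(Z_q)\le Cq\log^2(1+q)$ for $q\ge d$.
\item[(T)] (Talagrand; see \cite[\S\S8.5--8.6]{Ve18}.) Let $S\subset\mathbb R^n$ be finite, and suppose that $\bE e^{s(W(v)-W(v'))}\le e^{s^2|v-v'|^2}$ for $v,v'\in S$ and $s\in\mathbb R$. Then $\max_SW-\min_SW\le C(\ell(S)+r\,{\rm diam}\,S)$ with probability at least $1-2e^{-r^2}$.
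\end{itemize}

\begin{lemma}\label{approx}
Let $X$ be a centred vector with a log-concave density on $\mathbb R^n$, $n\le N^2$, such that $\|X\|_p\le\sqrt p$ for all $p\ge1$. For each $p\ge1$ there is a compact set $S_p\ni0$ with
$$
\ell(S_p)\le CL^3p^{3/4},\qquad P\big({\rm dist}(X,S_p)>Cp^{1/4}\big)\le CLe^{-p}.
$$
\end{lemma}

\pf Use orthonormal coordinates in which the covariance is diagonal, with entries $s_1^2\ge s_2^2\ge\cdots$. Their sum is at most 2, so $s_i^2\le2/i$. We treat three ranges of coordinates. Each projection of $X$ is again log-concave.

The coordinates $i\le\sqrt p$ lie in the ball of radius $e\sqrt p$, except with probability $e^{-p}$. This ball has width at most $ep^{3/4}$.

By (P), the coordinates $i>p^{3/2}$ form a vector of length at most $Cp^{1/4}$, except with probability $e^{-p}$.

Divide the remaining coordinates into ${\rm O}(L)$ blocks, each contained in an interval $(d,2d]$ with $\sqrt p\le d\le\min(n,p^{3/2})$. For one block put $Y=(X_i/s_i)$ and $q=p+2d\le3N^4$. The unit sphere of the norm $\|\langle\cdot,Y\rangle\|_q$ has a $\frac12$-net of at most $5^q$ points, and $P(|\langle v,Y\rangle|>5e)\le(5e)^{-q}$ for each of them. So $Y\in10eZ_q$ except with probability $e^{-q}$. By (M), the image of $10eZ_q$ under ${\rm diag}(s_i)$ has width at most $CL^2q/\sqrt d\le CL^2p^{3/4}$.

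Take for $S_p$ the product of the ball, these images, and $\{0\}$ in the coordinates $i>p^{3/2}$. \epf

\subsection{The density of the disordered model}
\begin{proposition}\label{dens}
Let $V$ be an environment of strength $\beta$ which vanishes off a set $\mathcal J$ of diagonals, and put
\begin{equation}\label{theta}
\theta=\beta^2\sum_{a\in\mathcal J}\frac1{1+|a|}.
\end{equation}
With overwhelming probability $V$ is such that
\begin{equation}\label{transfer}
P_V(A)\le\exp\big(L^C(1+\theta)^2\big)\,P_0(A)^{1/2}\qquad\mbox{for all events }A.
\end{equation}
If $\theta\le N^{-c}$, then with overwhelming probability the total variation distance between $P_V$ and $P_0$ is at most $L^C\sqrt\theta$.
\end{proposition}

\pf Under $P_0$ the array $(\phi(x_u))$ has a density proportional to a product of logistic densities, restricted to a convex set. It is thus log-concave, and so is its marginal $y\in\mathbb R^n$ on the diagonals in $\mathcal J$. Put $T=L^C\sum_{a\in\mathcal J}(1+|a|)^{-1}$ and $X=(y-E_0y)/\sqrt T$. Proposition \ref{norm} and Minkowski's inequality show that $X$ satisfies the hypotheses of Lemma \ref{approx}. Note also that $n/N^2\le T$ and $|X|\le N^2$.

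Regard $\sum_uV_u(x_u)$ as a function $W$ of $X$, defined on a cube containing 0. Subtract a constant so that $W(0)=0$, and extend $W$ to $\mathbb R^n$ by nearest point projection onto the cube. With $\vartheta=\beta^2T=L^C\theta$, condition (\ref{H}) gives
\begin{equation}\label{inc}
\bE e^{s(W(v)-W(v'))}\le\exp\big(s^2\vartheta(|v-v'|^2+1)\big).
\end{equation}
We claim that with overwhelming probability
\begin{equation}\label{expW}
\log E_0e^{2|W(X)|}\le L^C(\vartheta^{1/2}+\vartheta^2).
\end{equation}
We may assume $\vartheta\ge1$. Indeed the case $\vartheta<1$ follows by applying the claim to $W/\sqrt\vartheta$ and using Jensen's inequality.

For each integer $1\le p\le N^8$ let $S_p'$ be a maximal 1-separated subset of $S_p$ containing 0. Let $\pi_p$ be a measurable nearest point map onto $S'_p$, and let $A_p$ be the event $|X-\pi_pX|\le Cp^{1/4}$. Then $P_0(A_p^c)\le CLe^{-p}$, and $A_{N^8}$ is certain. On $S_p'$ the term 1 in (\ref{inc}) is at most $|v-v'|^2$, so (T) gives
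$$
\max_{S'_p}|W|\le CL^4\vartheta^{1/2}p^{3/4}.
$$
By (\ref{inc}), Fubini's theorem and Markov's inequality,
$$
E_0\big[\mathbf 1_{A_p}e^{4|W(X)-W(\pi_pX)|}\big]\le2\exp\big(C\vartheta p^{1/2}+L^2\big).
$$
Both bounds hold for all $p\le N^8$ outside a set of environments of probability $3N^8e^{-L^2}$. With $A_0=\emptyset$ the events $A_p\setminus A_{p-1}$ cover the sample space, and the Cauchy--Schwarz inequality yields
\begin{align*}
E_0e^{2|W|}&\le\sum_{p\le N^8}P_0(A_{p-1}^c)^{1/2}\,E_0\big[\mathbf 1_{A_p}e^{4|W|}\big]^{1/2}\\
&\le\sum_{p\le N^8}\exp\big(-p/2+CL^4\vartheta^{1/2}p^{3/4}+C\vartheta p^{1/2}+L^2\big).
\end{align*}
Each exponent is at most $L^C\vartheta^2$, which proves (\ref{expW}).

Finally $dP_V/dP_0=e^W/E_0e^W$, and $1/E_0e^W\le(E_0e^{2|W|})^{1/2}$ by Jensen's inequality. Hence $P_V(A)\le P_0(A)^{1/2}E_0e^{2|W|}$, which gives (\ref{transfer}). The last assertion follows from $E_0|e^W-1|\le E_0e^{2|W|}-1$. \epf

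Combining (\ref{transfer}) with Proposition \ref{loc} and a union bound gives the following.

\begin{cor}\label{rigV}
Let $V$ be as in Proposition \ref{dens}, with $\theta\le N^{1/3}$. With overwhelming probability the heights of the disordered model satisfy (\ref{rig}) with $m=L^C(1+\theta)$, for all $k$ and $a$ in the range of Proposition \ref{loc}.
\end{cor}

\section{Universality}
We can now state the main result. The environments for different $N$ may be defined on one probability space in any way.

\begin{theorem}\label{main}
Fix $\epsilon>0$ and $b\in(0,1)$. For each $N$ let $V$ be an environment of strength ${\rm O}(N^{1/6-\epsilon})$. For almost every sequence of environments the following hold under $P_V$.

{\rm (a)} The scaled rows $\mathcal X^N$ of (\ref{scale}) converge to the Airy line ensemble $\mathcal A$ in finite dimensional distributions.

{\rm (b)} The same is true if each $x_u$ is replaced by $N^{-2}$ times the rank of $z_u$ among all the heights.

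{\rm (c)} Suppose that $h$ is independent of $N$, and is continuous and positive at a point $z_*$ with $H(z_*)=g(b)$. Then, with $a$ as in (\ref{scale}), the same is true of
$$
\sigma^{-1}h(z_*)N^{2/3}\big(H^{-1}(g(a/N))-z_{k,k+a}\big).
$$
\end{theorem}

For the proof we may take $\epsilon\le1/100$. Put $\kappa_0=1-4\epsilon$ and
$$
D^a_k=N^{2/3}(x^a_k-\gamma^a_k).
$$
For $0\le\kappa\le\kappa_0$ let $\chi(\kappa)$ be the infimum of the numbers $\chi$ with the following property. For every constant $C_0$, uniformly over environments of strength $C_0N^{1/6-\epsilon}$, it holds with overwhelming probability that
$$
|D^a_k|\le N^\chi\quad\mbox{whenever}\quad C_0^{-1}N^\kappa\le k\le C_0N^{\kappa_0},\quad C_0^{-1}\le a/N\le1-C_0^{-1}.
$$
Thus $\chi(\kappa)$ is a worst case over the whole class of environments, and it applies to the auxiliary models constructed below. Write $\chi_+=\max(\chi(0),0)$. Corollary \ref{rigV} applied to all the diagonals has $\theta={\rm O}(LN^{1/3-2\epsilon})$, and so
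\begin{equation}\label{start}
\chi_+\le4/9,\qquad\chi(\kappa_0)\le-2\epsilon/3.
\end{equation}

\subsection{Removal of the distant disorder}
We enclose the heights in a box between those of two models which have disorder only in that box. The two models live on grids of slightly different sizes. The resulting change of curvature absorbs the errors on the sides of the box. Comparison with ensembles of slightly different curvature is an idea we take from \cite{AH25}.

\begin{proposition}\label{comp}
Let $0<\kappa\le\kappa_0$, and let $\alpha,\nu$ satisfy
$$
\chi_+<\alpha<2\kappa/3+2\epsilon,\qquad\nu>\max(\chi(\kappa),\alpha-2\epsilon).
$$
Put $M_\pm=N\mp\lceil N^{1+\alpha-2\kappa/3-2\epsilon}\rceil$ and $\lambda_\pm=M_\pm/N\to1$. Let $V$ have strength ${\rm O}(N^{1/6-\epsilon})$, and let $b$ lie in a compact subset of $(0,1)$. Then there are environments $V^\pm$ on the $M_\pm\times M_\pm$ grids, determined by $V$ and zero if $V=0$, with the following properties.

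{\rm (i)} They have strength ${\rm O}(N^{1/6-\epsilon})$, and their parameter (\ref{theta}) is ${\rm O}(N^{\kappa/3-\epsilon})$.

{\rm (ii)} Let $D$ be the array $(D_k^{\lfloor bN\rfloor+j})$ indexed by $k<N^\kappa$ and $|j|\le N^{2/3+\kappa/3}$. Let $D^\pm$ be the corresponding arrays on the grids of size $M_\pm$, with the same index set and centred at the diagonals $\lfloor bM_\pm\rfloor$. For all increasing sets $A_+$ and all decreasing sets $A_-$,
\begin{equation}\label{sand}
P_V(D\in A_\pm)\le P_{V^\pm}\big(\lambda_\pm^{1/3}D^\pm\pm2N^\nu\in A_\pm\big)+\eta.
\end{equation}
Here $\eta\ge0$ does not depend on the sets, and $\bE\eta={\rm O}(N^{-q})$ for every $q$, uniformly in $b$ and in the law of $V$.
\end{proposition}

\pf We treat the upper sign, writing $M=M_+$ and $\lambda=\lambda_+$. Put $K=\lceil N^\kappa\rceil$ and $J=\lceil N^{2/3+\kappa/3+\epsilon}\rceil$. Both are ${\rm o}(N)$. Label by $(k,j)$ the site in row $k$ on diagonal $\lfloor bN\rfloor+j$ of the first grid, and also the site in row $k$ on diagonal $\lfloor bM\rfloor+j$ of the second. Let
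$$
B=\{k<K,\ |j|<J\},\qquad\partial B=\{k\le K,\ |j|\le J\}\setminus B.
$$
In either grid, every neighbour of a site of $B$ lies in $B\cup\partial B$. Let $\Pi$ be the nearest point map onto $I=[g(b)/2,3/4]$, and let
$$
\Psi(x)=g(b)+N^{\nu-2/3}+\lambda(x-g(b)).
$$
Define $V^+_u=V_u\circ\Pi\circ\Psi$ for $u\in B$, and $V_u^+=0$ otherwise. The map $\phi\circ\Pi\circ\Psi$ has a bounded Lipschitz constant, and $\phi'\ge1$ for both grids. So $V^+$ has strength ${\rm O}(N^{1/6-\epsilon})$. It is supported on fewer than $2J$ diagonals, each of index comparable to $N$. This proves (i).

Let $\hat x$ and $\hat\gamma$ be the images under $\Psi$ of the heights and the quantiles of the second grid. We compare $\hat\gamma$ with $\gamma$ at $(k,j)\in B\cup\partial B$. With $r=k/N$ and $v=j/N$ put
$$
F(s)=s\big[G\big((r/s)^{2/3},b+v/s\big)-g(b)\big].
$$
By (\ref{G}), $\hat\gamma-\gamma=N^{\nu-2/3}+F(\lambda)-F(1)+{\rm O}(1/N)$. For $s$ between $\lambda$ and 1,
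$$
F'(s)=g(b+v/s)-g(b)-\frac vs\,g'(b+v/s)+{\rm O}(r^{2/3})=-\Big(\frac{g''(b)}2+{\rm o}(1)\Big)v^2+{\rm O}(r^{2/3}).
$$
Now $N^{2/3}(1-\lambda)v^2=(1+{\rm o}(1))N^\alpha(j/J)^2$ and $N^{2/3}(1-\lambda)r^{2/3}={\rm O}(N^{\alpha-2\epsilon})$. As $\nu>\alpha-2\epsilon>-1/3$, we obtain
\begin{equation}\label{barrier}
N^{2/3}(\hat\gamma-\gamma)=(1+{\rm o}(1))N^\nu+\Big(\frac{g''(b)}2+{\rm o}(1)\Big)N^\alpha(j/J)^2,
\end{equation}
where $g''(b)\ge1/2$.

Apply the definition of $\chi$ to both models. With overwhelming probability $N^{2/3}|x-\gamma|$ and $N^{2/3}|\hat x-\hat\gamma|$ are ${\rm o}(N^\nu)$ on the part $k=K$ of $\partial B$, and are ${\rm o}(N^\alpha)$ on the part $|j|=J$. By (\ref{barrier}) and (\ref{start}), the two events
$$
\big\{x\in I\mbox{ and }x\le(\gamma+\hat\gamma)/2\mbox{ on }\partial B\big\},\qquad\big\{\hat x\ge(\gamma+\hat\gamma)/2\mbox{ on }\partial B\big\}
$$
therefore have overwhelming probability. Let $\eta$ be the sum of the probabilities of their complements under $P_V$ and $P_{V^+}$ respectively.

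Fix $V$, and condition each model on heights outside $B$ belonging to its event. Every height in $B$ lies between the two boundary values of its row. Hence the constraints coming from the interval $[0,1]$ are redundant in both models, and $V_u(x_u)=V_u(\Pi x_u)$ in the first. The conditional laws of $x$ and $\hat x$ on $B$ thus have the same weights $e^{V_u\circ\Pi}$, and they have ordered boundary values. By Lemma \ref{mono} the second dominates the first. For $|j|\le N^{2/3+\kappa/3}$ we have $(j/J)^2\le N^{-2\epsilon}$, so (\ref{barrier}) gives $N^{2/3}(\hat x-\gamma)\le\lambda^{1/3}D^++2N^\nu$. This proves (\ref{sand}).

For the lower sign use $\lambda_->1$, and the shift $-N^{\nu-2/3}$ in $\Psi$. Both terms on the right of (\ref{barrier}) change sign, and the argument is otherwise the same. \epf

\subsection{Proof of Theorem \ref{main}}
We first show that
\begin{equation}\label{chi}
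\chi_+=0,\qquad\chi(\kappa)<0\quad(0<\kappa\le\kappa_0).
\end{equation}
Let $0<\kappa\le\kappa_0$ with $\kappa\ge3\chi_+/2$, and put $\mu=\max(\kappa/3-\epsilon,0)$. Rows $k\ge N^\kappa$ are controlled by $\chi(\kappa)$. For a row $k<N^\kappa$ and a diagonal $a$, apply Proposition \ref{comp} with $b=a/N$ and $j=0$, taking $\alpha$ and $\nu$ arbitrarily close to their lower limits. By (i), Corollary \ref{rigV} bounds $D^\pm$ with $m\le L^CN^\mu$. A union bound over $k$ and $a$ then gives
\begin{align}
\chi(\kappa')&\le\max\big(\chi(\kappa),\ \chi_+-2\epsilon,\ \mu-\kappa'/3\big),\qquad2\mu<\kappa'\le\kappa,\label{r1}\\
\chi(0)&\le\max\big(\chi(\kappa),\ \chi_+-2\epsilon,\ 4\mu/3\big).\label{r2}
\end{align}
If $\kappa'>0$ and $\kappa-2\epsilon\le\kappa'\le\kappa$, then $\kappa'>3\mu$ and the last entry in (\ref{r1}) is negative. Starting from (\ref{start}) and descending in finitely many such steps, we find that
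\begin{equation}\label{desc}
\chi(\kappa)<\chi_+\qquad\mbox{whenever}\quad0<\kappa\le\kappa_0,\quad\kappa\ge3\chi_+/2.
\end{equation}
Suppose that $\chi_+>0$. By (\ref{start}) we may take $\kappa=3\chi_+/2\le2/3$, for which $4\mu/3\le2\chi_+/3$. Then (\ref{r2}) and (\ref{desc}) give $\chi(0)<\chi_+$, a contradiction. So $\chi_+=0$, and (\ref{desc}) becomes (\ref{chi}).

We can now apply Proposition \ref{comp} with $\kappa=\alpha=\epsilon$ and some $\nu<0$. The environments $V^\pm$ have $\theta={\rm O}(N^{-2\epsilon/3})$. By Proposition \ref{dens} and the Borel--Cantelli lemma, almost surely both $\eta$ and the total variation distances from $P_{V^\pm}$ to the uniform models tend to zero. Fix a sequence of environments for which this holds.

Choose finitely many pairs $(k,t)$, and put $j=\lfloor\tau tN^{2/3}\rfloor$. Let $Z$ and $Z^0$ be the vectors of the corresponding entries of $D$, under $P_V$ and $P_0$ respectively. Let $Z^\pm$ be the vectors of the same entries of $D^\pm$ in the uniform models of size $M_\pm$. By (\ref{G}), $N^{2/3}(\gamma^a_k-g(a/N))$ has a finite limit as $a/N\to b$. So by Proposition \ref{known}(a), each coordinate of $Z^+$ has the same limit law as the corresponding coordinate of $Z^-$.

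Apply (\ref{sand}) both to $V$ and to the zero environment. It shows that the four vectors are tight, and that their limits along any subsequence satisfy
$$
Z^-\preceq Z\preceq Z^+,\qquad Z^-\preceq Z^0\preceq Z^+
$$
in the stochastic order. Two stochastically ordered vectors with the same one dimensional marginals are equal in a monotone coupling. All four limit laws therefore coincide. Proposition \ref{known}(b) identifies the limit of $Z^0$, and (a) follows.

Under $P_0$ the order statistics of the $x_u$ are those of $N^2$ independent uniform variables. Let $A$ be the event that some $x_u$ differs from $N^{-2}$ times its rank by more than $N^{-2/3-\epsilon}$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $P_0(A)\le2\exp(-2N^{2/3-2\epsilon})$, while the prefactor in (\ref{transfer}) is at most $\exp(L^CN^{2/3-4\epsilon})$. So $P_V(A)\to0$ almost surely, which proves (b). Part (c) follows from (a) as in \cite[\S5]{FF11}, since $H(z)-H(z')=(h(z_*)+{\rm o}(1))(z-z')$ as $z,z'\to z_*$. \epf

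\subsection{Families of height distributions}
Fix $0<c_1\le1\le C_1$, and let $\mathcal F$ be the class of locally Lipschitz functions $U$ on $(0,1)$ such that almost everywhere
\begin{equation}\label{F}
-\frac{1-c_1}x-\frac{C_1}{1-x}\le U'(x)\le\frac{C_1}x+\frac{1-c_1}{1-x}.
\end{equation}
Such a function may be unbounded, but $e^U$ is integrable, so (\ref{PV}) is defined.

\begin{cor}\label{ex}
The conclusions of Theorem \ref{main} hold in each of the following cases.

{\rm (i)} The $V_u$ are independent elements of $\mathcal F$ with centred increments.

{\rm (ii)} The $V_u$ are a uniformly random arrangement of any $N^2$ elements of $\mathcal F$ whose sum is constant.

{\rm (iii)} The $V_u$ are independent, have centred increments, and are H\"older continuous with a fixed constant and a fixed exponent $\varrho\in(5/6,1]$.
\end{cor}

\pf In case (iii), (\ref{H1}) holds with $\beta={\rm O}(N^{1-\varrho})$. In cases (i) and (ii) let $\tilde V_u$ be the composition of $V_u$ with the nearest point map onto $[\delta_N,1-\delta_N]$. It belongs to $\mathcal F$ and is $2C_1$-Lipschitz in the coordinate $\phi$. In case (i), $\tilde V$ has bounded strength by (\ref{H1}).

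In case (ii) the sum on the left of (\ref{H}) has mean zero. Reveal the functions site by site, in decreasing order of $d_u=|\phi(x_u)-\phi(x_u')|$. Two possible outcomes at $u$ can be coupled by a transposition with a later site, which changes the sum by at most $8C_1d_u$. Hoeffding's lemma for the resulting martingale differences shows that $\tilde V$ again has bounded strength.

It remains to compare $P_V$ with $P_{\tilde V}$. By (\ref{F}) and Lemma \ref{mono}, both dominate the model in which every height has density proportional to $x^{c_1-1}(1-x)^{C_1}$. There the least height is distributed as the minimum of $N^2$ independent samples, so it is below $\delta_N$ with probability ${\rm O}(N^2\delta_N^{c_1})$. The largest height is treated symmetrically. On $[\delta_N,1-\delta_N]^\Lambda$ the two laws are proportional, and so their total variation distance tends to zero. \epf

Exponential heights with independent rates $r_u$, lying in a compact subset of $(0,\infty)$ and having common mean $r$, fall under (i). Here $h(z)=re^{-rz}$ and $V_u(x)=(r_u/r-1)\log(1-x)$. So do normal heights of unit variance with independent, uniformly bounded, centred means. Case (ii) applies to any list of $N^2$ densities on $[0,1]$ whose logarithms have Lipschitz constants bounded independently of $N$, with $h$ their normalized geometric mean. Thus for almost every placement of the list, the ranks of the heights have an Airy limit whose centring and scale do not depend on the list.

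\subsection{Breakdown of the limit}
Some averaging of the environment, and some bound on its strength, are both necessary. Say that a sequence of random $V$ \emph{has the Airy limit} if $E_VF(\mathcal X^N)\to EF(\mathcal A)$ in probability, for every bounded continuous function $F$ of finitely many coordinates. This refers to the centring and scale in (\ref{scale}).

\begin{proposition}
{\rm (a)} There is a set $\mathcal W$ of ${\rm O}(N^{2/3})$ sites in the first row such that the deterministic choice $V_u(x)=-x\mathbf 1\{u\in\mathcal W\}$ does not have the Airy limit.

{\rm (b)} Let $V_u(x)=\beta\xi_ux$, with the $\xi_u$ independent standard normal variables. This environment of strength $\beta$ does not have the Airy limit if $\beta\ge N^{1/3}$.
\end{proposition}

\pf Since $\mathcal A_1$ is continuous, for small $t_0>0$ the bounded variable $Y=\int_0^{t_0}\arctan\mathcal A_1(t)\,dt$ is not constant. Put $j_0=\lfloor\tau t_0N^{2/3}\rfloor$ and $t_N=j_0/(\tau N^{2/3})$, and let $Y_N=\int_0^{t_N}\arctan\mathcal X_1^N(t)\,dt$. Let $\mathcal W$ consist of the sites of the first row on the diagonals $\lfloor bN\rfloor+j$, $0\le j<j_0$. For any $V$ define $V^*_u(x)=V_u(x)-x\mathbf 1\{u\in\mathcal W\}$. We claim that $V$ and $V^*$ cannot both have the Airy limit.

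The density of $P_{V^*}$ with respect to $P_V$ is proportional to $\exp(\sigma\tau\int_0^{t_N}\mathcal X_1^N(t)\,dt)$. As $s-\arctan s$ is increasing, Lemma \ref{mono} gives
$$
E_{V^*}Y_N\ge\frac{E_V[Y_Ne^{\sigma\tau Y_N}]}{E_V[e^{\sigma\tau Y_N}]}.
$$
By Fubini's theorem and bounded convergence, the Airy limit implies that every moment of $Y_N$ converges in probability to that of $Y$. If it held for both $V$ and $V^*$, we would get $EY\ge E[Ye^{\sigma\tau Y}]/E[e^{\sigma\tau Y}]$. This is false for non-constant $Y$, and the claim follows.

Taking $V=0$ gives (a). In (b), $V^*$ is obtained from $V$ by shifting $\xi_u$ by $-1/\beta$ on $\mathcal W$. The density of the shifted law has second moment $\exp(j_0/\beta^2)={\rm O}(1)$. So if $V$ had the Airy limit then $V^*$ would too, contradicting the claim. \epf

\begin{thebibliography}{99}
\bibitem{A14} R.~Adamczak, R.~Lata{\l}a, A.E.~Litvak, K.~Oleszkiewicz, A.~Pajor and N.~Tomczak-Jaegermann, \emph{A short proof of Paouris' inequality}, Canad. Math. Bull. \textbf{57} (2014), 3--8.
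\bibitem{AH25} A.~Aggarwal and J.~Huang, \emph{Edge statistics for lozenge tilings of polygons, II: Airy line ensemble}, Forum Math. Pi \textbf{13} (2025), e2.
\bibitem{BBFM23} J.~Borga, C.~Boutillier, V.~F\'eray and P.-L.~M\'eliot, \emph{A determinantal point process approach to scaling and local limits of random Young tableaux}, arXiv:2307.11885.
\bibitem{BD14} J.~Breuer and M.~Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, arXiv:1301.2061.
\bibitem{Co05} B.~Collins, \emph{Product of random projections, Jacobi ensembles and universality problems arising from free probability}, Probab. Theory Related Fields \textbf{133} (2005), 315--344.
\bibitem{CH14} I.~Corwin and A.~Hammond, \emph{Brownian Gibbs property for Airy line ensembles}, Invent. Math. \textbf{195} (2014), 441--508.
\bibitem{DHP21} P.~Dario, M.~Harel and R.~Peled, \emph{Random-field random surfaces}, arXiv:2101.02199.
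\bibitem{DV25} M.~Duits and R.~Van Peski, \emph{The Gamma-disordered Aztec diamond}, arXiv:2512.03033.
\bibitem{FF11} B.J.~Fleming and P.J.~Forrester, \emph{Fluctuation universality for a class of directed solid-on-solid models}, arXiv:1108.5771.
\bibitem{FFN12} B.J.~Fleming, P.J.~Forrester and E.~Nordenstam, \emph{A finitization of the bead process}, Probab. Theory Related Fields \textbf{152} (2012), 321--356.
\bibitem{GR19} V.~Gorin and M.~Rahman, \emph{Random sorting networks: local statistics via random matrix laws}, Probab. Theory Related Fields \textbf{175} (2019), 45--96.
\bibitem{GTW00} J.~Gravner, C.A.~Tracy and H.~Widom, \emph{A growth model in a random environment}, arXiv:math/0011150.
\bibitem{Ha17} A.~Hardy, \emph{Polynomial ensembles and recurrence coefficients}, arXiv:1709.01287.
\bibitem{HXX26} J.~Huang, S.~Xu and Y.~Xu, \emph{Dynamical edge universality and the Airy$_\beta$ line ensemble}, arXiv:2611.25364.
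\bibitem{Jo08} I.M.~Johnstone, \emph{Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy--Widom limits and rates of convergence}, Ann. Statist. \textbf{36} (2008), 2638--2716.
\bibitem{Ma15} P.~Marchal, \emph{Rectangular Young tableaux and the Jacobi ensemble}, arXiv:1510.06598.
\bibitem{Mau91} B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991), 188--197.
\bibitem{Mi15} E.~Milman, \emph{On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies}, Int. Math. Res. Not. (2015); arXiv:1402.0209.
\bibitem{MT25} Q.~Moulard and F.~Toninelli, \emph{Dimers with layered disorder}, arXiv:2507.11964.
\bibitem{Ne64} D.J.~Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. \textbf{11} (1964), 11--14.
\bibitem{Pa06} G.~Paouris, \emph{Concentration of mass on convex bodies}, Geom. Funct. Anal. \textbf{16} (2006), 1021--1049.
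\bibitem{PR07} B.~Pittel and D.~Romik, \emph{Limit shapes for random square Young tableaux}, Adv. Appl. Math. \textbf{38} (2007), 164--209.
\bibitem{PS02} M.~Pr\"ahofer and H.~Spohn, \emph{Scale invariance of the PNG droplet and the Airy process}, J. Stat. Phys. \textbf{108} (2002), 1071--1106.
\bibitem{Pr74} C.J.~Preston, \emph{A generalization of the FKG inequalities}, Comm. Math. Phys. \textbf{36} (1974), 233--241.
\bibitem{Ve18} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.
\bibitem{Zo25} P.~Zografos, \emph{Quenched and annealed CLTs for the one-periodic Aztec diamond in random environment}, arXiv:2510.11846.
\end{thebibliography}

\end{document}
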